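\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Local convergence analysis of a proximal Gauss-Newton method in complex spaces without a small residual condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local convergence theorems for the proximal Gauss-Newton method require a small residual. We determine for which convex penalties this requirement can be dropped when the spaces are complex, so that the nonlinear map is holomorphic. In finite dimension, the method with a constant step $\alpha$ is attracted by all local minimizers, for every map with injective derivative and almost all data, if and only if $\alpha\le 1-s$, where $s$ is the sine of the sector angle of the subdifferential of the penalty. Variable steps are also characterized. In Hilbert spaces, the same bound on the step and local strong convexity give an explicit convergence radius under a majorant condition, for residuals of any size. The full step works only for Hermitian quadratic penalties. For $\ell^p$ and Schatten penalties the threshold is $2\min\{1/p,1-1/p\}$. The $\ell^1$ and nuclear norms admit no constant step, but they admit an explicit variable one.
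\end{abstract}

\section{Introduction}\label{sec:int}

This paper concerns the {\it penalized nonlinear least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\;\Phi(x):=\frac12\|F(x)-b\|^2+J(x)
\end{equation}
over {\it complex} Hilbert spaces $\X$ and $\Y$. The set $\Omega\subseteq\X$ is open, $b\in\Y$ is the data, and the penalty $J:\X\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The map $F:\Omega\to\Y$ is continuously differentiable over $\C$, that is, holomorphic. Writing $H(x)=F'(x)^*F'(x)$, we study the iteration
\begin{equation}\label{eq:m}
y_k=\prox_J^{H(x_k)}\big(x_k-F'(x_k)^\dagger(F(x_k)-b)\big),\qquad x_{k+1}=x_k+\alpha_k(y_k-x_k),
\end{equation}
with steps $\alpha_k\in(0,1]$. For $\alpha_k=1$ it is the proximal Gauss-Newton method of Salzo and Villa \cite{SV}.

Bouza Allende and Gon\c calves \cite{BG} proved local convergence of that method under a majorant condition. Their theorem treats real and complex spaces alike and holds for every $J$, but it needs the residual $\|F(x_*)-b\|$ at the solution to be small. Hypotheses of this kind also appear in \cite{AM,SV} and, for $J=0$, in \cite{DS,FGO}. Over $\R$ they cannot be avoided. For $F(x)=(x,x^2/2)$, $b=(0,-\tau)$, $\tau>0$ and $J=0$, the origin is the global minimizer, and the iteration with step $\alpha$ has derivative $1-\alpha-\alpha\tau$ there. So no step works for all $\tau$. Over $\C$, however, the origin stops being a minimizer as soon as $\tau>1$, and this is also where the full step becomes unstable. We therefore ask: {\it in complex spaces, for which penalties and which steps is the small residual condition superfluous?}

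Our aim is to answer this question completely for generic data. For constant steps the answer depends on a single number,
\begin{equation}\label{eq:s}
s(J):=\sup\left\{\frac{|\im\langle \xi-\xi',x-x'\rangle|}{|\langle \xi-\xi',x-x'\rangle|}\;:\;\xi\in\partial J(x),\ \xi'\in\partial J(x')\right\}\in[0,1],
\end{equation}
where $0/0=0$. Let $\X=\C^n$, and call a choice of steps {\it universal} for $J$ if, for every holomorphic $F$ with injective derivative and almost every $b$, all local minimizers of \eqref{eq:p} attract the iteration. We prove that
$$
\text{the constant step $\alpha$ is universal for $J$}\quad\Longleftrightarrow\quad \alpha\le 1-s(J).
$$
Above the threshold, even the global minimizers are unstable for some quadratic $F$ and a set of data of positive measure. We also characterize the universal rules that compute $\alpha_k$ from the solution of the proximal subproblem, its multiplier and $H(x_k)$. Some consequences are listed below.
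\begin{center}
\begin{tabular}{l|l}
penalty & universal steps\\ \hline
Hermitian quadratic on a complex affine subspace & all constants $\alpha\le1$\\
any other penalty & never $\alpha=1$\\
$p$-th power of an $\ell^p$ or Schatten norm, $1<p<\infty$ & constants $\alpha\le2\min\{1/p,1-1/p\}$\\
$\ell^1$ norm, nuclear norm & no constant, but an explicit rule\\
convex constraint that is not complex affine & no rule
\end{tabular}
\end{center}
Finally, in Hilbert spaces and for $\alpha\le1-s(J)$, we give an explicit convergence radius in which local strong convexity of $\Phi$ replaces the small residual condition.

The closest earlier work is that of Bakhurin, Hildebrand, Alkousa, Titov and Yudin \cite{BH} on the mixed Newton method, which is \eqref{eq:m} with $J=0$ and $\alpha_k=1$. They proved that nondegenerate minimizers in $\C^n$ attract it and that saddle points have repelling directions. This was extended in \cite{Y} to a fixed Levenberg-Marquardt matrix. The observation that holomorphy can replace a small residual is theirs. Both papers require the whole objective to be a sum of squared moduli of holomorphic functions, and neither has a proximal term. For smooth problems, the spectral description of the local rate of generalized Gauss-Newton methods is surveyed in \cite{MBD}. Sectorial subdifferentials, and the bound on $s(J)$ for scalar powers, come from the work of Okazawa and Yokota \cite{OY} on the complex Ginzburg-Landau equation. We also use Rockafellar's idea of obtaining second derivatives of a convex function from its proximity operator \cite{Ro}, and a Sard argument in the tradition of \cite{SR}. To our knowledge, the sector angle has not previously been related to the Gauss-Newton method.

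Section~\ref{pre} collects facts on sectorial operators, proximity operators and the iteration. The two main theorems are stated and then proved in Section~\ref{main}. Section~\ref{sec:ec} applies them to particular penalties and to Smale's condition.

\subsection{Notation and auxiliary results}

Open and closed balls are written $B(x,r)$ and $B[x,r]$. The Hermitian product $\langle\cdot,\cdot\rangle$ is linear in its first argument, and $u\cdot v:=\re\langle u,v\rangle$. Gradients, subgradients, conjugates, monotonicity and symmetry refer to the real product $u\cdot v$. Maps other than $F$ are differentiated over $\R$. For a real-linear operator $A$ we put $A[v]:=Av\cdot v$. A {\it Hermitian} operator is symmetric and complex-linear, and $\mathcal H$ is the set of bounded, invertible, positive Hermitian operators on $\X$. For $\alpha\in(0,1]$ we write
$$
K_\alpha:=(2-\alpha)/\alpha .
$$
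The function $g(x):=\frac12\|F(x)-b\|^2$ satisfies $\nabla g(x)=F'(x)^*(F(x)-b)$ and $\nabla^2g(x)=H(x)+S(x)$, where $S(x)u\cdot v=F''(x)(u,v)\cdot(F(x)-b)$. Since $F''(x)$ is complex-bilinear,
\begin{equation}\label{eq:flip}
S(x)[iv]=-S(x)[v].
\end{equation}

Standard convex analysis is taken from \cite{BC}. We use the following facts from \cite{EG}. A locally Lipschitz map between open subsets of $\R^N$ is differentiable almost everywhere (a.e.). It sends null sets to null sets and, by the area formula, it sends the set where its derivative exists and is singular to a null set. An $L$-Lipschitz map multiplies outer measure by at most $L^N$. A measurable function is approximately continuous a.e.

A fixed point $x_*$ of a map $T$ is {\it attracting} if there are $C>0$ and $q<1$ with $\|T^k(x)-x_*\|\le Cq^k\|x-x_*\|$ for all $k$ and all $x$ near $x_*$. It is {\it unstable} if some neighborhood of $x_*$ is left by orbits that start arbitrarily close to $x_*$. The next result is classical.

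\begin{proposition}\label{pr:stab}
Let $T$ be defined near a fixed point $x_*\in\R^N$ and differentiable at $x_*$. If the spectral radius of $T'(x_*)$ is less than $1$, then $x_*$ is attracting. If it exceeds $1$, then $x_*$ is unstable.
\end{proposition}
\begin{proof}
The first part is Ostrowski's theorem; see 10.1.3 of \cite{OR} and its proof. For the second, let $x_*=0$ and $L=T'(0)$. Take $q>1$ below the spectral radius and different from the moduli of the eigenvalues. There are an invariant splitting $x=x'+x''$, norms on its parts and $\epsilon>0$ such that $|Lx'|\ge(q+\epsilon)|x'|$ and $|Lx''|\le(q-\epsilon)|x''|$. Then $V(x)=|x'|-|x''|$ satisfies $V(T(x))\ge qV(x)$ in a small ball, and every orbit that starts with $V>0$ leaves this ball.
\end{proof}

\section{Preliminary}\label{pre}

\subsection{Sectorial operators}

For $s\in[0,1]$, the sector $\Sigma_s:=\{\zeta\in\C:\re\zeta\ge0,\ |\im\zeta|\le s|\zeta|\}$ is a closed convex cone, invariant under conjugation. For a monotone operator $A$, possibly set-valued, let $s(A)$ be the least $s$ such that
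$$
\langle\xi-\xi',x-x'\rangle\in\Sigma_s\qquad\text{whenever }\xi\in A(x),\ \xi'\in A(x').
$$
Thus $s(J)=s(\partial J)$. The properties of $\Sigma_s$ give, for $H\in\mathcal H$,
\begin{equation}\label{eq:calc}
s(A^{-1})=s(A),\qquad s(H+A)\le s(A),\qquad s(A)=\sup_{\epsilon>0}s(\epsilon I+A).
\end{equation}

\begin{lemma}\label{l:lin}
Let $A$ be real-linear, symmetric and positive semidefinite, and let $\alpha\in(0,1]$. Then $s(A)\le1-\alpha$ if and only if $A[ih]\le K_\alpha A[h]$ for all $h$. If this fails, some unit vector $h$ satisfies $Ah\cdot ih=0$ and $A[h]>K_\alpha A[ih]$.
\end{lemma}
\begin{proof}
Diagonalize the form $A[\cdot]$ on a given complex line. This gives a unit vector $h$ in the line with $Ah\cdot ih=0$ and $a_1:=A[h]\ge a_2:=A[ih]$. We have
$$
\langle A(e^{it}h),e^{it}h\rangle=\frac{a_1+a_2}2+\frac{a_1-a_2}2\,e^{-2it}.
$$
This circle lies in $\Sigma_{1-\alpha}$ exactly when $a_1-a_2\le(1-\alpha)(a_1+a_2)$, that is, when $a_1\le K_\alpha a_2$. The last inequality is also equivalent to $A[iu]\le K_\alpha A[u]$ for all $u$ in the line.
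\end{proof}

\begin{lemma}\label{l:ess}
If $A:\C^n\to\C^n$ is monotone and locally Lipschitz, then $s(A)$ is the essential supremum of $s(A'(w))$ over $w\in\C^n$.
\end{lemma}
\begin{proof}
Difference quotients give $s(A'(w))\le s(A)$. Conversely, let $s(A'(w))\le s$ a.e. By Fubini's theorem, for each $h$ and almost every $w$,
$$
\langle A(w+h)-A(w),h\rangle=\int_0^1\langle A'(w+th)h,h\rangle\,dt\in\Sigma_s.
$$
By continuity the left side belongs to $\Sigma_s$ for every $w$.
\end{proof}

\subsection{Proximity operators}

For $H\in\mathcal H$, put $\mathcal R_H:=(H+\partial J)^{-1}$, so that $\prox_J^H(x)=\mathcal R_H(Hx)$. The map $\mathcal R_H$ is Lipschitz and is the gradient of the conjugate of $J+\frac12H[\cdot]$. We write $P:=\mathcal R_I$. Then $\xi\in\partial J(x)$ if and only if $x=P(x+\xi)$.

\begin{lemma}\label{l:R}
Let $\X=\C^n$ and let $P$ be differentiable at $z$, with $D=P'(z)$. For each $H\in\mathcal H$, the map $\mathcal R_H$ is differentiable at $HP(z)+z-P(z)$. Its derivative there is the symmetric positive semidefinite operator
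\begin{equation}\label{eq:R}
R(z,H):=D\,(HD+I-D)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
The map $W=HP+I-P$ has the Lipschitz inverse $\mathcal R_H+I-H\mathcal R_H$. Hence $W'(z)=HD+I-D$ is invertible and $W^{-1}$ is differentiable at $W(z)$. Now use $\mathcal R_H=P\circ W^{-1}$. The derivative is symmetric and positive semidefinite because $\mathcal R_H$ is the gradient of a convex function.
\end{proof}

\subsection{The damped proximal Gauss-Newton method}

A point $x_*\in\Omega$ is {\it stationary} if $\xi_*:=-\nabla g(x_*)\in\partial J(x_*)$. Local minimizers, always taken in $\dom J$, are stationary. When $H(x)$ is invertible, let $\mathcal G(x)$ be the point $y$ that \eqref{eq:m} produces from $x$. It is characterized by
\begin{equation}\label{eq:xi}
\xi:=-\nabla g(x)-H(x)(y-x)\in\partial J(y),
\end{equation}
so the fixed points of $\mathcal G$ are the stationary points. In terms of the error
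$$
e(x,u):=\nabla g(x)-\nabla g(u)-H(x)(x-u),
$$
the multiplier $\xi$ can be written, for any $u\in\Omega$, as
\begin{equation}\label{eq:xiu}
\xi=-\nabla g(u)-e(x,u)-H(x)(y-u).
\end{equation}
Taking for $u$ a stationary point $x_*$ and using $(\xi-\xi_*)\cdot(y-x_*)\ge0$, we get
\begin{equation}\label{eq:one}
\|\mathcal G(x)-x_*\|\le\|H(x)^{-1}\|\,\|e(x,x_*)\|.
\end{equation}

For $\X=\C^n$, a {\it step rule} is a function $\alpha:\C^n\times\mathcal H\to(0,1]$ that is continuous on $U\times\mathcal H$ for some open set $U$ with null complement. It defines the iteration map
$$
T(x):=x+\alpha\big(y+\xi,H(x)\big)\,(y-x),
$$
with $y$ and $\xi$ as in \eqref{eq:xi}. Since $y=P(y+\xi)$, a rule may use $y$, $\xi$ and $H(x)$. Constants are step rules. Line searches, which evaluate $F$ at further points, are not.

\section{Local analysis for the proximal Gauss-Newton method}\label{main}

We state the two main theorems first. Subsections~\ref{ss:lin} and~\ref{ss:p1} prove the first, and Subsections~\ref{ss:rel} and~\ref{ss:p2} prove the second.

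\begin{theorem}\label{th:main}
Let $J:\C^n\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\alpha$ be a step rule. Consider the condition
\begin{equation}\label{eq:C}
\alpha(z,H)\le1-s\big(R(z,H)\big)\qquad\text{for every $H\in\mathcal H$ and almost every $z\in\C^n$.}
\end{equation}
\begin{itemize}
\item[{\bf i)}] Suppose that \eqref{eq:C} holds. Let $\Omega\subseteq\C^n$ be open and let $F:\Omega\to\C^m$ be holomorphic, with $F'(x)$ injective for all $x$. Then, for almost every $b\in\C^m$, every local minimizer of \eqref{eq:p} is attracting for $T$, and every other stationary point is unstable.
\item[{\bf ii)}] Suppose that \eqref{eq:C} fails. Then there are a quadratic polynomial map $F:\C^n\to\C^{n+1}$, with $F'(x)$ injective for all $x$, and a set of data $b$ of positive measure for which \eqref{eq:p} has global minimizers and all of them are unstable for $T$.
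\item[{\bf iii)}] A constant $\alpha\in(0,1]$ satisfies \eqref{eq:C} if and only if $\alpha\le1-s(J)$.
\end{itemize}
In particular, a step rule is universal for $J$ if and only if it satisfies \eqref{eq:C}.
\end{theorem}

\begin{remark}
Item {\bf i} assumes no bound on the residual, no smoothness of $J$ and no second order condition. Some data must be excluded. For $F(x)=(x,1/x)$, $b=0$ and $J=0$, the minimizers fill the unit circle, so none of them is attracting.
\end{remark}

The second theorem concerns a given $b$ and a stationary point $x_*$ at which $F'(x_*)$ is injective with closed image. Replacing the norm of $\X$ by $v\mapsto\|F'(x_*)v\|$ changes neither $\mathcal G$ nor $s(J)$. So there is no loss in assuming $H(x_*)=I$.

\begin{theorem}\label{th:rad}
Let $\X$ and $\Y$ be complex Hilbert spaces and let $x_*$ be a stationary point of \eqref{eq:p} with $H(x_*)=I$ and $B(x_*,\delta)\subseteq\Omega$. Suppose that a twice continuously differentiable function $f:[0,\delta)\to\R$ satisfies
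\begin{equation}\label{eq:maj}
\|F''(x_*)\|\le f''(0),\qquad\|F''(x)-F''(x_*)\|\le f''(\|x-x_*\|)-f''(0)
\end{equation}
for $x\in B(x_*,\delta)$, and that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f''$ is nondecreasing;
\item[{\bf h3)}] $\Phi-\frac\mu2\|\cdot\|^2$ is convex on $B(x_*,\delta)$ for some $\mu\in(0,1]$.
\end{itemize}
Let $0<\alpha\le1-s(J)$ and define
$$
c:=\|F(x_*)-b\|,\qquad M:=1+cf''(0),\qquad\eta:=1-\alpha+\frac{\alpha\mu}2,\qquad C:=\frac{36M^4}{\alpha\mu^2\eta^2},
$$
$$
\omega(t):=[f'(t)+2]^2-1+c\,[f''(t)-f''(0)]+[f(t)+2t]f''(t),
$$
$$
\rho:=\sup\{t\in(0,\delta):\omega(t)\le\eta/4\},\qquad r:=\frac{\rho\sqrt{\mu\eta}}{4M^2}.
$$
Then $r>0$. For every $x_0\in B(x_*,r)$, the sequence \eqref{eq:m} with $\alpha_k=\alpha$ is well defined, stays in $B(x_*,\rho)$ and satisfies
\begin{equation}\label{eq:rate}
\|x_k-x_*\|^2\le C\,(1-1/C)^k\,\|x_0-x_*\|^2,\qquad k=0,1,\ldots.
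\end{equation}
\end{theorem}

\begin{remark}
The residual condition of \cite{BG} forces $\|S(x_*)\|<1$ in this normalization, and so it implies {\bf h3} on a small ball. Under {\bf h3} alone, $c$ is unrestricted and $g$ need not be convex near $x_*$. The starting point need not lie in $\dom J$. We do not claim that $r$ or $C$ is optimal.
\end{remark}

\subsection{The iteration map at a stationary point}\label{ss:lin}

Here $\X=\C^n$, $\Y=\C^m$ and $F'$ is injective on $\Omega$. To a stationary point $x_*$ we associate $z_*:=x_*+\xi_*$. In the next three lemmas we assume that $z_*\in U$ and that $P$ is differentiable at $z_*$, and we abbreviate
$$
H=H(x_*),\quad S=S(x_*),\quad R=R(z_*,H),\quad\alpha_*=\alpha(z_*,H),\quad w_*=Hx_*+\xi_*.
$$
We also define
$$
E:=R^{1/2}B[0,1],\qquad\theta_\pm:=\max_{v\in E}\,\pm S[v]\ \ge0 .
$$
The operator $RS$ has the same eigenvalues as $R^{1/2}SR^{1/2}$. They lie in $[-\theta_-,\theta_+]$, and each nonzero endpoint of this interval is one of them.

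\begin{lemma}\label{l:T}
The map $T$ is differentiable at $x_*$, and $T'(x_*)=(1-\alpha_*)I-\alpha_*RS$.
\end{lemma}
\begin{proof}
Let $x=x_*+v$ and $y=\mathcal G(x)$. We have $e(x,x_*)=Sv+o(\|v\|)$, so $y-x_*=O(\|v\|)$ by \eqref{eq:one}. By \eqref{eq:xiu},
$$
Hy+\xi=w_*-e(x,x_*)+(H-H(x))(y-x_*)=w_*-Sv+o(\|v\|).
$$
Since $y=\mathcal R_H(Hy+\xi)$, Lemma~\ref{l:R} gives $y=x_*-RSv+o(\|v\|)$. Finally, $\alpha(y+\xi,H(x))\to\alpha_*$ as $v\to0$.
\end{proof}

To decide whether $x_*$ is a minimizer, put
$$
\tilde J(v):=J(x_*+v)-J(x_*)-\xi_*\cdot v+\tfrac12H[v]\ \ge\ \tfrac12H[v].
$$
Taylor's formula for $g$ gives
\begin{equation}\label{eq:tay}
\Phi(x_*+v)-\Phi(x_*)=\tilde J(v)+\tfrac12S[v]+o(\|v\|^2).
\end{equation}

\begin{lemma}\label{l:min}
If $\theta_->1$, then $x_*$ is not a local minimizer. If $\theta_-<1$, there is $\mu>0$ such that $\tilde J(v)+\frac12S[v]\ge\mu\|v\|^2$ for all small $v$, and $x_*$ is a local minimizer.
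\end{lemma}
\begin{proof}
The conjugate $\psi$ of $\tilde J$ satisfies $\psi(0)=0$ and $\nabla\psi(h)=\mathcal R_H(w_*+h)-x_*=Rh+o(\|h\|)$. Hence $\psi(h)=\frac12R[h]+o(\|h\|^2)$.

Let $\theta_->1$. Take $v\ne0$ with $RSv=-\theta_-v$ and put $h=-Sv/\theta_-$. Then $Rh=v$, $R[h]>0$ and $S[v]=-\theta_-R[h]$. At $v_t:=\nabla\psi(th)=tv+o(t)$ we have
$$
\tilde J(v_t)=th\cdot v_t-\psi(th)=\tfrac12t^2R[h]+o(t^2).
$$
By \eqref{eq:tay}, $\Phi(x_*+v_t)-\Phi(x_*)=\frac12t^2(1-\theta_-)R[h]+o(t^2)$, which is negative for small $t\neq0$.

Let $\theta_-<1$ and suppose that no such $\mu$ exists. Then there are $t_k\downarrow0$ and unit vectors $v_k\to v$ with $\limsup\tilde J(t_kv_k)/t_k^2\le-\frac12S[v]$. Fenchel's inequality $\tilde J(t_kv_k)\ge t_k^2\,h\cdot v_k-\psi(t_kh)$ gives
$$
h\cdot v-\tfrac12R[h]\le-\tfrac12S[v]\qquad\text{for all }h.
$$
Thus $v$ is orthogonal to the kernel of $R$, and $v=Rh$ for some $h$ with $R[h]>0$. For this $h$ we have $v\in R[h]^{1/2}E$, and so $R[h]\le-S[v]\le\theta_-R[h]$, a contradiction. Minimality follows from \eqref{eq:tay}.
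\end{proof}

Minimality thus controls $\theta_-$, whereas the iteration overshoots when $\theta_+$ is large. Holomorphy links the two.

\begin{lemma}\label{l:key}
If $\alpha_*\le1-s(R)$, then $\theta_+\le K_{\alpha_*}\theta_-$.
\end{lemma}
\begin{proof}
The compact convex sets $E$ and $iE$ have support functions $R[h]^{1/2}$ and $R[ih]^{1/2}$. So Lemma~\ref{l:lin} gives $iE\subseteq K_{\alpha_*}^{1/2}E$. For $v\in E$, \eqref{eq:flip} now yields $S[v]=-S[iv]\le K_{\alpha_*}\theta_-$.
\end{proof}

The last lemma shows that these results apply for almost all data.

\begin{lemma}\label{l:gen}
Let $N\subset\C^n$ be a null set containing the points where $P$ is not differentiable. For almost every $b$, every stationary point $x_*$ has $z_*\notin N$, and $I+R(z_*,H(x_*))S(x_*)$ is invertible.
\end{lemma}
\begin{proof}
Select $n$ of the $m$ coordinates and split $F=(F_1,F_2)$ and $b=(b_1,b_2)$ accordingly. Let $\Omega_1$ be the open set where $F_1'$ is invertible. Finitely many such sets cover $\Omega$, so it suffices to consider $x_*\in\Omega_1$. For $z\in P^{-1}(\Omega_1)$ and $b_2\in\C^{m-n}$, the equation
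\begin{equation}\label{eq:Lam}
z-P(z)+F'(P(z))^*\big(F(P(z))-b\big)=0
\end{equation}
determines $b_1$ as a smooth function of $(z,P(z),b_2)$. The map $\Lambda(z,b_2):=(b_1,b_2)$ is therefore locally Lipschitz, and it is differentiable when $z\notin N$. If $x_*\in\Omega_1$ is stationary for $b$, then $b=\Lambda(z_*,b_2)$.

Differentiate \eqref{eq:Lam} at $z=z_*\notin N$. With $D=P'(z_*)$, and using \eqref{eq:R}, we obtain
$$
F_1'(x_*)^*\,\frac{\partial b_1}{\partial z}=I-D+(H+S)D=(I+SR)(HD+I-D).
$$
If $I+RS$ is singular, so is $I+SR$, and then so is $\Lambda'(z_*,b_2)$. Hence every exceptional $b$ is a critical value of $\Lambda$ or the image of a point of $N\times\C^{m-n}$. Both kinds of values form null sets.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{ss:p1}

\begin{proof}[Proof of {\bf i}]
Choose a null set $N$ outside which $z\in U$, $P$ is differentiable, and the inequality in \eqref{eq:C} holds for all $H$ in a countable dense subset of $\mathcal H$. By Lemma~\ref{l:lin} this inequality says that $R(z,H)[ih]\le K_{\alpha(z,H)}R(z,H)[h]$ for all $h$. Both sides are continuous in $H$, so for $z\notin N$ it holds on all of $\mathcal H$.

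Take $b$ as in Lemma~\ref{l:gen} and a stationary point $x_*$. Since $I+RS$ is invertible, $\theta_-\ne1$. If $\theta_->1$, then $x_*$ is not a local minimizer by Lemma~\ref{l:min}, and $T'(x_*)$ has the eigenvalue $1-\alpha_*+\alpha_*\theta_->1$ by Lemma~\ref{l:T}. If $\theta_-<1$, then $x_*$ is a local minimizer, and Lemma~\ref{l:key} gives $\theta_+<K_{\alpha_*}$. As $1-\alpha_*-\alpha_*K_{\alpha_*}=-1$, the eigenvalues of $T'(x_*)$ lie in
$$
[\,1-\alpha_*-\alpha_*\theta_+,\ 1-\alpha_*+\alpha_*\theta_-\,]\subset(-1,1).
$$
Proposition~\ref{pr:stab} applies in both cases.
\end{proof}

\begin{proof}[Proof of {\bf ii}]
For some $H\in\mathcal H$, the inequality in \eqref{eq:C} fails on a set of positive measure. Choose in this set a point $\bar z\in U$ at which $P'$ exists and is approximately continuous. Put
$$
\bar x=P(\bar z),\qquad\bar\xi=\bar z-\bar x,\qquad R=R(\bar z,H),\qquad\bar\alpha=\alpha(\bar z,H).
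$$
By Lemma~\ref{l:lin} there are a unit vector $h$ and a number $\tau>0$ such that
$$
Rh\cdot ih=0,\qquad\tau R[ih]<1,\qquad\tau R[h]>K_{\bar\alpha}.
$$
For a constant $a>0$ to be chosen, define
$$
F(\bar x+v):=\big(H^{1/2}v,\ a\langle v,h\rangle^2\big),\qquad\bar b:=\big(H^{-1/2}\bar\xi,\ -\tau/(2a)\big).
$$

We first examine the data $\bar b$. We have $\nabla g(\bar x)=-\bar\xi$, so $\bar x$ is stationary and its associated point is $\bar z$. Moreover $H(\bar x)=H$, and $S=S(\bar x)$ is given by
$$
S[v]=\tau\re\langle v,h\rangle^2=\tau\big((v\cdot h)^2-(v\cdot ih)^2\big).
$$
The vectors $R^{1/2}h$ and $R^{1/2}(ih)$ are orthogonal for the real product. Hence $\theta_+=\tau R[h]>K_{\bar\alpha}$ and $\theta_-=\tau R[ih]<1$. By Lemma~\ref{l:T}, $T'(\bar x)$ has an eigenvalue below $-1$.

Write $\Phi_b$ for the objective with data $b$. Expanding the squares gives
$$
\Phi_{\bar b}(\bar x+v)-\Phi_{\bar b}(\bar x)=\tilde J(v)+\tfrac12S[v]+\tfrac12a^2|\langle v,h\rangle|^4.
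$$
By Lemma~\ref{l:min} this is at least $\mu\|v\|^2$ on a ball around $0$, where $\mu$ and the ball do not depend on $a$. For all $v$ it is at least $\frac12H[v]-\tau^2/(8a^2)$. Fixing $a$ large and decreasing $\mu$, we get the lower bound $\mu\|v\|^2$ on all of $\C^n$.

Now let $\|b-\bar b\|\le t\le\mu/(2a)$. Since $F(\bar x)=0$,
$$
\Phi_b(\bar x+v)-\Phi_b(\bar x)\ge\mu\|v\|^2-t\|F(\bar x+v)\|\ge\tfrac\mu2\|v\|^2-t\|H\|^{1/2}\|v\|.
$$
So $\Phi_b$ has global minimizers, and each global minimizer $x_*$ satisfies $\|x_*-\bar x\|\le2t\|H\|^{1/2}/\mu$. Consequently $z_*$, $H(x_*)$ and $S(x_*)$ lie within $Lt$ of $\bar z$, $H$ and $S$, for a constant $L$.

For $\epsilon>0$, let $N_\epsilon$ be the set of $z$ at which $P'(z)$ does not exist or $\|P'(z)-P'(\bar z)\|\ge\epsilon$. By \eqref{eq:R}, Lemma~\ref{l:T} and continuity of the spectral radius, we can fix $\epsilon$ so that, for small $t$, the spectral radius of $T'(x_*)$ exceeds $1$ whenever $z_*\notin N_\epsilon$. In that case $x_*$ is unstable. Let $\Lambda$ be the map defined by \eqref{eq:Lam} with the first $n$ coordinates selected. Every $b\in B[\bar b,t]$ having a global minimizer that is not unstable belongs to
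$$
\Lambda\big((N_\epsilon\cap B[\bar z,Lt])\times B[\bar b_2,t]\big).
$$
By approximate continuity, $N_\epsilon$ has density zero at $\bar z$. Since $\Lambda$ is locally Lipschitz, the displayed set has measure $o(t^{2n+2})$. For small $t$, its complement in $B[\bar b,t]$ has positive measure.
\end{proof}

\begin{proof}[Proof of {\bf iii}]
The change of variables $z\mapsto HP(z)+z-P(z)$ is bi-Lipschitz. By Lemmas~\ref{l:ess} and~\ref{l:R}, a constant $\alpha$ therefore satisfies \eqref{eq:C} exactly when $s(\mathcal R_H)\le1-\alpha$ for all $H\in\mathcal H$. By \eqref{eq:calc}, $\sup_Hs(\mathcal R_H)=\sup_Hs(H+\partial J)=s(J)$.
\end{proof}

\subsection{Relationship of the penalty with the nonlinear function $F$}\label{ss:rel}

For the rest of this section the hypotheses of Theorem~\ref{th:rad} are in force, and
$$
K=K_\alpha,\qquad S=S(x_*),\qquad B=B(x_*,\rho),\qquad\epsilon=\eta/4\le1/4.
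$$
The function $\omega$ is continuous and nondecreasing, with $\omega(0)=0$. Hence $\rho$ and $r$ are positive.

\begin{lemma}\label{l:maj}
For $x,u\in B$,
$$
\|H(x)-I\|\le\epsilon,\qquad\|\nabla^2g(x)-I-S\|\le\epsilon,\qquad\|e(x,u)\|\le M\|x-u\|.
$$
In particular, $\mathcal G$ is defined on $B$ and $\|\mathcal G(x)-x_*\|\le\frac43M\|x-x_*\|$.
\end{lemma}
\begin{proof}
Let $t=\|x-x_*\|$. By \eqref{eq:maj}, $\|F''(x)\|\le f''(t)$. Integrating along the segment from $x_*$, with {\bf h1} and $\|F'(x_*)\|=1$, gives $\|F'(x)-F'(x_*)\|\le f'(t)+1$ and $\|F(x)-F(x_*)\|\le f(t)+2t$. Therefore
$$
\|H(x)-I\|\le[f'(t)+2]^2-1,\qquad\|S(x)-S\|\le c\,[f''(t)-f''(0)]+[f(t)+2t]f''(t).
$$
These bounds add up to $\omega(t)\le\epsilon$, which proves the first two inequalities. They imply $\|\nabla^2g(x')-H(x)\|\le\|S\|+2\epsilon\le M$ for all $x'\in B$, which gives the third. The last assertion follows from \eqref{eq:one}.
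\end{proof}

The operator $P$ need not be differentiable at $z_*$, so we need a substitute for Lemma~\ref{l:lin} that involves no derivatives. It is an inequality modeled on the parallelogram rule for the wave equation.

\begin{lemma}\label{l:rh}
For all $x,v\in\X$,
$$
J\big(x+iv/\sqrt K\big)+J\big(x-iv/\sqrt K\big)\le J(x+v)+J(x-v).
$$
\end{lemma}
\begin{proof}
The Moreau envelopes $J_t$ are continuously differentiable and converge pointwise to $J$ as $t\downarrow0$. Since $\nabla J_t=(tI+(\partial J)^{-1})^{-1}$, \eqref{eq:calc} gives $s(J_t)\le s(J)$. So we may assume that $J$ is continuously differentiable.

Put $v_\pm=(1\pm i/\sqrt K)v$ and $x'=x-v$. Then $v_-=e^{-i\vartheta}v_+$, where $\vartheta\in(0,\pi/2]$ and $\cos\vartheta=(K-1)/(K+1)=1-\alpha$. The right side of the inequality minus the left side equals
$$
\int_0^1\re\Big(e^{i\vartheta}\big\langle\nabla J(x'+v_++tv_-)-\nabla J(x'+tv_-),\,v_+\big\rangle\Big)\,dt.
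$$
The Hermitian product lies in $\Sigma_{1-\alpha}$, whose half-angle is $\pi/2-\vartheta$. So the integrand is nonnegative.
\end{proof}

If $S[d]$ is large, then $g$ is concave in the direction $id$. By {\bf h3}, $J$ must be strongly convex in that direction, and Lemma~\ref{l:rh} transfers this curvature back to the direction $d$. The next proof shows that it suffices to prevent overshooting.

\begin{lemma}\label{l:desc}
Let $x\in B$ and $u\in B\cap\dom J$, and suppose that $y=\mathcal G(x)\in B$. With $d=y-u$,
$$
\Phi(u+\alpha d)\le\Phi(u)-\frac{\alpha\eta}4\|d\|^2+\frac{\alpha M^2}\eta\|x-u\|^2.
$$
\end{lemma}
\begin{proof}
The function $j(t)=J(u+td)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Put
$$
\ell:=\big(S[d]-(1-\mu+\epsilon)\|d\|^2\big)/K.
$$
Fix $t\in(0,1)$ and let $x'=u+td$ and $w=i\tau d/\sqrt K$, with $\tau>0$ small. Using Lemma~\ref{l:rh}, {\bf h3}, Lemma~\ref{l:maj} and \eqref{eq:flip}, in this order, we get
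\begin{align*}
j(t+\tau)+j(t-\tau)-2j(t)&\ge J(x'+w)+J(x'-w)-2J(x')\\
&\ge\mu\|w\|^2-\big(g(x'+w)+g(x'-w)-2g(x')\big)\\
&\ge(\mu-1-\epsilon)\|w\|^2-S[w]=\ell\tau^2.
\end{align*}
Thus $j(t)-\ell t^2/2$ is convex on $[0,1]$. The left derivative of $j$ at $1$ is at most $\xi\cdot d$, with $\xi$ as in \eqref{eq:xi}. Hence $j'(t)\le\xi\cdot d-\ell(1-t)$ a.e. Since $\alpha-\alpha^2/2=\alpha^2K/2$, integration gives
$$
J(u+\alpha d)-J(u)\le\alpha\,\xi\cdot d-\tfrac12\alpha^2K\ell.
$$
By Lemma~\ref{l:maj} and the definition of $\ell$,
$$
g(u+\alpha d)-g(u)\le\alpha\nabla g(u)\cdot d+\tfrac12\alpha^2\big((2-\mu+2\epsilon)\|d\|^2+K\ell\big).
$$
When we add the two inequalities, the terms in $\ell$ cancel. By \eqref{eq:xiu} and Lemma~\ref{l:maj},
\begin{align*}
\Phi(u+\alpha d)-\Phi(u)&\le\alpha M\|x-u\|\|d\|-\alpha\big(1-\epsilon-\alpha(1-\mu/2+\epsilon)\big)\|d\|^2\\
&\le\alpha M\|x-u\|\|d\|-\tfrac12\alpha\eta\|d\|^2.
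\end{align*}
It remains to use $M\|x-u\|\|d\|\le\eta\|d\|^2/4+M^2\|x-u\|^2/\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rad}}\label{ss:p2}

\begin{proof}
Let $t_0=\|x_0-x_*\|<r$. Since $\Phi(x_k)$ may be infinite, we use the auxiliary sequence
$$
u_0=x_*,\qquad u_{k+1}=u_k+\alpha(y_k-u_k),
$$
which satisfies $x_k-u_k=(1-\alpha)^k(x_0-x_*)$.

Suppose that $x_j,y_j\in B$ for all $j<k$. Then $u_0,\dots,u_k$ lie in the convex set $B\cap\dom J$. We sum the inequalities of Lemma~\ref{l:desc}, noting that $\sum_j(1-\alpha)^{2j}\le1/\alpha$. By {\bf h3} and stationarity, $\Phi(u_k)-\Phi(x_*)\ge\frac\mu2\|u_k-x_*\|^2$. Hence
\begin{equation}\label{eq:sum}
\frac\mu2\|u_k-x_*\|^2+\frac{\alpha\eta}4\sum_{j<k}\|y_j-u_j\|^2\le\frac{M^2t_0^2}\eta.
\end{equation}
As $M\ge1$ and $\mu\eta\le1$, it follows that
$$
\|x_k-x_*\|\le t_0+\frac{\sqrt2Mt_0}{\sqrt{\mu\eta}}\le\frac{3Mt_0}{\sqrt{\mu\eta}}<\rho.
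$$
Lemma~\ref{l:maj} then gives $\|y_k-x_*\|\le4M^2t_0/\sqrt{\mu\eta}<\rho$. By induction, all $x_k$ and $y_k$ are defined and lie in $B$, and \eqref{eq:sum} holds for all $k$.

Taking $u=y_k$ in \eqref{eq:xiu} shows that $-e(x_k,y_k)$ is a subgradient at $y_k$ of the strongly convex function $\Phi|_B$. Hence $\mu\|y_k-x_*\|\le M\|x_k-y_k\|$, and so $\|x_k-x_*\|\le(2M/\mu)\|x_k-y_k\|$. By \eqref{eq:sum} and the triangle inequality in $\ell^2$,
$$
\Big(\sum_{k\ge0}\|x_k-y_k\|^2\Big)^{1/2}\le\frac{t_0}{\sqrt\alpha}+\frac{2Mt_0}{\eta\sqrt\alpha}\le\frac{3Mt_0}{\eta\sqrt\alpha}.
$$
Therefore $\sum_{k\ge0}\|x_k-x_*\|^2\le Ct_0^2$.

This last estimate used only that all $x_j$ and $y_j$ lie in $B$. So it applies to the sequence restarted at any $x_k$. The tails $a_k=\sum_{j\ge k}\|x_j-x_*\|^2$ thus satisfy $a_k\le C(a_k-a_{k+1})$, that is, $a_{k+1}\le(1-1/C)a_k$. This proves \eqref{eq:rate}.
\end{proof}

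\section{Special cases}\label{sec:ec}

We now evaluate condition \eqref{eq:C} for the usual penalties, and then specialize Theorem~\ref{th:rad}. Except in the last subsection, $\X$ is finite dimensional.

\subsection{Convergence result for the full step}

\begin{theorem}\label{th:full}
The step $\alpha=1$ is universal for $J$ if and only if $\dom J$ is a complex affine subspace on which $J(x)=\frac12Q[x]+a\cdot x+a_0$, with $Q$ Hermitian and positive semidefinite.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, we must determine when $s(J)=0$. If $J$ has the stated form, then $\langle\xi-\xi',x-x'\rangle=\langle Q(x-x'),x-x'\rangle$ is real, so $s(J)=0$.

Conversely, let $s(J)=0$. By \eqref{eq:calc}, $D:=P-P(0)$ satisfies $\im\langle D(z)-D(z'),z-z'\rangle=0$ for all $z,z'$. Taking first $z'=0$ and then expanding, we get $\im\langle D(z),z'\rangle=-\im\langle D(z'),z\rangle$. The right side is real-linear in $z$, so $D$ is real-linear. As the derivative of $P$, it is symmetric and $0\le D\le I$. Lemma~\ref{l:lin} gives $D[ih]=D[h]$, so $D$ is Hermitian. Its image $V$ is thus a complex subspace. Now $\partial J=P^{-1}-I$ is the subdifferential of a function of the stated form, with domain $P(0)+V$, where $Q=(D|_V)^{-1}-I$ on $V$ and $Q=0$ on $V^\perp$. The subdifferential determines $J$ up to a constant.
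\end{proof}

So the property found in \cite{BH} for the undamped method extends to Tikhonov-type penalties and to no others. The next result shows that a single kink excludes every constant step.

\begin{proposition}\label{pr:kink}
If $J:\C^n\to\R$ is convex and not differentiable at some point, then $s(J)=1$.
\end{proposition}
\begin{proof}
Suppose that $s=s(J)<1$. Fix $x,v$ and put $\chi(\theta)=\max\{\xi\cdot e^{i\theta}v:\xi\in\partial J(x)\}$. As $t\downarrow0$, subgradients at $x+te^{i\theta}v$ have a cluster point $\xi_\theta\in\partial J(x)$, and $\langle\xi_\theta-\xi,e^{i\theta}v\rangle\in\Sigma_s$ for all $\xi\in\partial J(x)$. Since $s<1$, this gives $\chi(\theta')=\xi_\theta\cdot e^{i\theta'}v$ for all $\theta'$ near $\theta$. Hence $\chi''+\chi=0$ on $\R$, and $\chi(0)+\chi(\pi)=0$. So $\partial J(x)$ has zero width in every direction $v$, and $J$ is differentiable at every $x$.
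\end{proof}

\subsection{Convergence results for $\ell^p$ and Schatten penalties}

Let $\X$ be a space of block diagonal complex matrices with square blocks of fixed sizes, with the Frobenius norm. Writing $\sigma_j(x)$ for the singular values, define
$$
J_p(x):=\frac\lambda p\sum_j\sigma_j(x)^p,\qquad\lambda>0,\quad1\le p<\infty.
$$
Blocks of size one give the $\ell^p$ penalties on $\C^n$. A single block gives the Schatten penalties, and $J_1$ is then a multiple of the nuclear norm.

\begin{theorem}\label{th:lp}
\begin{itemize}
\item[{\bf i)}] For $p>1$, a constant step $\alpha$ is universal for $J_p$ if and only if $\alpha\le2\min\{1/p,\,1-1/p\}$.
\item[{\bf ii)}] No constant step is universal for $J_1$. However, the rule
\begin{equation}\label{eq:rule}
\alpha_k=\frac{\nu(y_k)}{\nu(y_k)+\lambda\|F'(x_k)^\dagger\|^2}
\end{equation}
is universal, where $\nu(y)$ is the smallest nonzero singular value of $y$, and $\alpha_k=1$ if $y_k=0$.
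\end{itemize}
\end{theorem}
\begin{proof}
For an odd function $\phi$, let $\hat\phi$ be the map that applies $\phi$ to the singular values and keeps the singular vectors. Then $\hat\phi(z)$ is the upper right block of $\phi\big(\begin{smallmatrix}0&z\\z^*&0\end{smallmatrix}\big)$. Suppose that $z$ is diagonal with entries $\sigma_j>0$ and that $\phi$ is continuously differentiable near them. By the Daleckii-Krein formula \cite[Theorem V.3.3]{Bh}, $\hat\phi'(z)$ multiplies the $(j,k)$ entries of the Hermitian and skew-Hermitian parts of its argument by
$$
d^-_{jk}=\frac{\phi(\sigma_j)-\phi(\sigma_k)}{\sigma_j-\sigma_k}\qquad\text{and}\qquad d^+_{jk}=\frac{\phi(\sigma_j)+\phi(\sigma_k)}{\sigma_j+\sigma_k},
$$
respectively, where $d^-_{jk}=\phi'(\sigma_j)$ if $\sigma_j=\sigma_k$. By unitary invariance, for any $z$ with these singular values, $\X$ has an orthonormal basis $\{e_{jk}\}$ over $\C$, indexed by pairs in a common block, such that
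\begin{equation}\label{eq:DK}
\hat\phi'(z)e_{jk}=d^-_{jk}e_{jk},\qquad\hat\phi'(z)(ie_{jk})=d^+_{jk}\,ie_{jk}.
\end{equation}

To prove {\bf i}, let first $p\ge2$. Then $\nabla J_p=\hat\phi$ with $\phi(t)=\lambda t|t|^{p-2}$, and this map is continuously differentiable. With $\tau=\frac12\log(\sigma_j/\sigma_k)$,
$$
d^-_{jk}/d^+_{jk}=\tanh((p-1)\tau)/\tanh\tau\in[1,p-1],
$$
and the ratio equals $p-1$ when $j=k$. By \eqref{eq:DK} and Lemmas~\ref{l:lin} and~\ref{l:ess}, $s(J_p)\le1-\alpha$ exactly when $K_\alpha\ge p-1$. Hence $s(J_p)=1-2/p$. For $p<2$, the inverse of $\nabla J_p$ is a positive multiple of $\nabla J_{p/(p-1)}$, so $s(J_p)=2/p-1$ by \eqref{eq:calc}. Now apply Theorem~\ref{th:main}.

The first claim of {\bf ii} follows from Proposition~\ref{pr:kink}. For the second, $P=\hat\phi$ with $\phi(t)=\max\{t-\lambda,0\}$ for $t\ge0$. Let $U$ be the set of $z$ with no singular value equal to $0$ or $\lambda$. The rank of $P(z)$ is locally constant on $U$, and $\|F'(x)^\dagger\|^2=\|H(x)^{-1}\|$. So \eqref{eq:rule} is a step rule.

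Let $z\in U$. If $P(z)=0$, then $R(z,H)=0$ and the inequality in \eqref{eq:C} holds. Otherwise put $\nu=\nu(P(z))$ and consider a pair with $\sigma_j\ge\sigma_k$. If $\sigma_j<\lambda$, then $d^\pm_{jk}=0$. If $\sigma_j>\lambda$, then $d^\pm_{jk}>0$ and
$$
\frac1{d^\pm_{jk}}-1=\frac{\lambda\pm\min\{\sigma_k,\lambda\}}{\phi(\sigma_j)+\phi(\sigma_k)}\in[0,2\lambda/\nu].
$$
Thus the image $V$ of $D=P'(z)$ is a complex subspace, and $Q=(D|_V)^{-1}-I$ satisfies $0\le Q\le(2\lambda/\nu)I$. Let $A$ be the sum of $Q$ and the compression of $H$ to $V$. By \eqref{eq:R}, $R(z,H)$ equals $A^{-1}$ on $V$ and vanishes on $V^\perp$, so $s(R(z,H))=s(A)$. For $v\in V$,
$$
A[iv]\le H[v]+\frac{2\lambda}\nu\|v\|^2\le\Big(1+\frac{2\lambda\|H^{-1}\|}\nu\Big)A[v]=K_{\alpha(z,H)}A[v].
$$
Lemma~\ref{l:lin} now gives \eqref{eq:C}.
\end{proof}

\begin{remark}
For a concrete case of {\bf ii}, take $J(x)=\lambda|x|$ on $\C$, $F(x)=(x-1,(x-1)^2/2)$ and $b=(\lambda,-\lambda)$. At $x_*=1$ we find $\theta_-=\lambda/(1+\lambda)$ and $\theta_+=\lambda$. So $x_*$ is a strict local minimizer for every $\lambda$, and it is unstable when $\alpha>2/(1+\lambda)$. The rule \eqref{eq:rule} gives the step $1/(1+\lambda)$ there.
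\end{remark}

\subsection{Convex constraints}

\begin{theorem}\label{th:con}
Let $J$ be the indicator function of a nonempty closed convex set $\mathcal C\subseteq\C^n$. A universal step rule exists if and only if $\mathcal C$ is a complex affine subspace.
\end{theorem}
\begin{proof}
Sufficiency is contained in Theorem~\ref{th:full}. Suppose that \eqref{eq:C} holds. Since $R(z,I)=P'(z)$, Lemma~\ref{l:lin} shows that the kernel of $P'(z)$ is a complex subspace a.e. Here $P$ is the projection onto $\mathcal C$, which is constant along normal rays. So the kernel contains $z-P(z)$, and therefore also $Z(z):=i(z-P(z))$, for almost every $z$.

The Lipschitz vector field $Z$ has a flow $\varphi_t$ consisting of bi-Lipschitz maps. By Fubini's theorem, for almost every $z$ the locally Lipschitz function $t\mapsto P(\varphi_t(z))$ has derivative zero a.e. It is then constant, and by continuity it is constant for every $z$. Solving the differential equation gives $\varphi_t(z)=P(z)+e^{it}(z-P(z))$. Thus $e^{it}(z-P(z))$ is normal to $\mathcal C$ at $P(z)$ for every $t$, which means that
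$$
\langle x-P(z),z-P(z)\rangle=0\qquad\text{for all }x\in\mathcal C.
$$
So each $z\notin\mathcal C$ lies outside a complex affine hyperplane containing $\mathcal C$, and $\mathcal C$ is the intersection of these hyperplanes.
\end{proof}

The choice $\mathcal C=\R^n$ accounts for the failure over $\R$ described in the introduction.

\subsection{Convergence result under Smale's condition}

The $\gamma$-theorems of \cite{BG,DS} require $c\gamma$ to be small. The following one does not.

\begin{corollary}
Let $\X$ and $\Y$ be complex Hilbert spaces and let $x_*$ be stationary, with $H(x_*)=I$ and $\|F^{(k)}(x_*)\|\le k!\,\gamma^{k-1}$ for some $\gamma>0$ and all $k\ge2$. Suppose that {\bf h3} holds on $B(x_*,\delta)\subseteq\Omega$, with $\delta\le1/\gamma$, and let $0<\alpha\le1-s(J)$. Put $M=1+2c\gamma$, with $c$, $\eta$ and $C$ as in Theorem~\ref{th:rad}. Then the sequence \eqref{eq:m} with $\alpha_k=\alpha$ is well defined and satisfies \eqref{eq:rate} whenever
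$$
\|x_0-x_*\|<\frac{\sqrt{\mu\eta}}{4M^2}\,\min\Big\{\delta,\ \frac\eta{28M\gamma}\Big\}.
$$
\end{corollary}
\begin{proof}
The function $f(t)=t/(1-\gamma t)-2t$ satisfies {\bf h1} and {\bf h2}, and $f^{(k)}(0)=k!\,\gamma^{k-1}$ for $k\ge2$. Comparing the Taylor series of $F''$ and $f''$ gives \eqref{eq:maj}. For $u=\gamma t\le1/28$,
$$
\omega(t)=\frac{1+2u}{(1-u)^4}-1+(M-1)\Big(\frac1{(1-u)^3}-1\Big)\le7u+4(M-1)u\le7Mu.
$$
Hence $\rho\ge\min\{\delta,\eta/(28M\gamma)\}$, and Theorem~\ref{th:rad} applies.
\end{proof}

\section{Final remark}

In complex spaces, the penalty alone decides whether a constant step can free the proximal Gauss-Newton method from a small residual condition, and the largest such step is $1-s(J)$. We have not determined the best radius in Theorem~\ref{th:rad}. Nor do our results describe the local minimizers that occur for exceptional data and near which $\Phi$ is not strongly convex. It would be interesting to know for which penalties the threshold $1-s(J)$ remains valid at every minimizer with quadratic growth that is isolated among the stationary points.

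\end{document}
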